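# A Short Proof of the Clique Sum Theorem for the Elliptope and the Metric Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent, Poljak and Rendl studied the graphs for which intersecting the elliptope with the metric polytope commutes with projecting on the edge set. They proved that this class is closed under induced subgraphs and under clique $k$-sums for $k=0,1$. We give a short proof, in which one estimate on Gram vectors replaces their Schur complements and case analysis. The argument extends to $k=2$, and an example on six nodes shows that closure fails for every $k\ge 3$.

**AMS subject classifications.** 90C27, 90C22, 15A83

**Key words.** max-cut problem, elliptope, metric polytope, clique sum

## 1 Introduction

This note concerns two relaxations of the max-cut problem: a linear one, the metric polytope, and a semidefinite one, the elliptope. For a given graph they can be combined in two ways. One may intersect them in the space of matrices and then project on the edge set, or project first and intersect afterwards. The first set is contained in the second, see (2.3). Let $\mathcal G$ be the class of graphs for which they coincide.

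Laurent, Poljak and Rendl [LPR97, Theorem 5.4] showed that $\mathcal G$ is preserved by passing to induced subgraphs and by clique sums along at most one node. Theirs is the only earlier proof known to us. Most of it is spent on gluing two matrices along a common node. The glued matrix is written in blocks, and its positive semidefiniteness is derived by repeated use of a Schur complement lemma. The new triangle inequalities are then sorted into three types, which are settled by factorizations and by a discussion of signs.

We obtain the same matrix by gluing vectors, so that it is positive semidefinite by construction. Seen from one side of the sum, each vector of the other side acts as a multiple $\lambda v_s$ of the common vector, with $|\lambda|\le1$. Hence every new triangle inequality is an old one whose left-hand side has been multiplied by $|\lambda|$. Table 1 compares the two arguments.

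| | [LPR97] | this note |
|---|---|---|
| glued matrix | one block formula for each $k$ | one Gram matrix |
| semidefiniteness | three uses of a Schur complement lemma | automatic |
| triangle inequalities | three types of triples, sign subcases | the estimate (3.4) |
| range of $k$ | $0,1$ | $0,1$, and $2$ in Section 4 |

*Table 1: The two proofs for clique sums*

The ingredients are known. Gluing along a clique is a classical step in positive semidefinite completion [GJSW84]; see [BS20, Lemma 9] for a version with vectors. The two-sided form (2.2) of the triangle inequalities occurs, with the plus sign and for another purpose, in the proof of Lemma 5.10 of [LPR97]. Our contribution is to combine the two.

Section 2 contains the definitions and Section 3 the complete proof, which uses only elementary linear algebra. In Section 4 we show that $\mathcal G$ is closed under clique $k$-sums exactly when $k\le2$; we have not found this in the literature. For completeness, Section 5 recalls a known short derivation of the link between the elliptope and the theta body established in [LPR97].

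## 2 The linear and semidefinite relaxations

### 2.1 Convex sets in $\mathbb R^{V\times V}$

Let $V$ be a finite set. The *elliptope* $\mathcal E_V$ consists of the symmetric positive semidefinite matrices indexed by $V$ with unit diagonal. These are the Gram matrices $X_{ij}=\langle v_i,v_j\rangle$ of families of unit vectors. Recall that two families in a Euclidean space with the same Gram matrix differ by an orthogonal map.

The *triangle inequalities* of a triple $i,j,h$ are

$$X_{ij}+X_{ih}+X_{jh}\ge-1 \tag{2.1}$$

and the three inequalities obtained by negating two terms on the left. Grouped according to the sign of $X_{ij}$, these four inequalities read

$$|X_{ih}\pm X_{jh}|\le 1\pm X_{ij}, \tag{2.2}$$

with the same sign on both sides. The system of four is symmetric in $i,j,h$. So, when checking a triple, *we are free to choose which node plays the role of $h$.*

The *metric polytope* $\mathrm{MET}_V$ consists of the symmetric matrices with unit diagonal that satisfy (2.2) for all $i,j,h\in V$. Repeated indices are allowed; they only express that all entries lie in $[-1,1]$. We set

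$$T_V:=\mathcal E_V\cap\mathrm{MET}_V .$$

Membership in each of the three sets is inherited by principal submatrices.

### 2.2 Convex sets in $\mathbb R^E$

For a graph $G=(V,E)$, let $\pi_E(X):=(X_{ij})_{ij\in E}$. We call $X$ a *completion* of $\pi_E(X)$. With $\mathcal E(G):=\pi_E(\mathcal E_V)$ and $\mathrm{MET}(G):=\pi_E(\mathrm{MET}_V)$, we have

$$\pi_E(T_V)\subseteq\mathcal E(G)\cap\mathrm{MET}(G). \tag{2.3}$$

The class $\mathcal G$ is defined by equality in (2.3). Thus $G\in\mathcal G$ means that every $x\in\mathbb R^E$ with a completion in $\mathcal E_V$ and a completion in $\mathrm{MET}_V$ has a completion in $T_V$.

If $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ share exactly $k$ nodes, and these form a clique in both graphs, then $(V_1\cup V_2,E_1\cup E_2)$ is their *clique $k$-sum*.

## 3 Intersection versus projection

**Theorem 3.1** (Laurent, Poljak and Rendl). *Every induced subgraph of a graph in $\mathcal G$ belongs to $\mathcal G$. For $k=0,1$, so does every clique $k$-sum of two graphs in $\mathcal G$.*

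The proof rests on the following lemma.

**Lemma 3.2.** *Let $S:=V_1\cap V_2$ have at most one element. Then any $A\in T_{V_1}$ and $B\in T_{V_2}$ have a common extension $X\in T_{V_1\cup V_2}$.*

**Proof.** Represent $A$ and $B$ by unit vectors in a space of large dimension. As $A$ and $B$ agree on $S$, we may assume that both families assign the same vector to each node of $S$. Let $L$ be the span of the common vectors and $P$ the orthogonal projection on $L$. Rotate the second family, fixing $L$ pointwise, so that its components in $L^\perp$ are orthogonal to those of the first. The Gram matrix $X$ of the resulting vectors $v_i$ lies in $\mathcal E_{V_1\cup V_2}$, extends $A$ and $B$, and satisfies

$$X_{ih}=\langle v_i,Pv_h\rangle\quad\text{if one of } i,h \text{ is in } V_1 \text{ and the other in } V_2. \tag{3.3}$$

In any triple, two nodes $i,j$ lie in the same part, say $V_1$. If the third node $h$ lies there too, then (2.2) is inherited from $A$. So let $h\in V_2$. If $S=\emptyset$, the left-hand side of (2.2) is zero. If $S=\{s\}$, then $Pv_h=\lambda v_s$ with $|\lambda|\le1$, and (3.3) gives

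$$|X_{ih}\pm X_{jh}|=|\lambda|\,|A_{is}\pm A_{js}|\le 1\pm A_{ij}=1\pm X_{ij}. \tag{3.4}$$

Hence $X\in\mathrm{MET}_{V_1\cup V_2}$. $\square$

**Proof of Theorem 3.1.** Let $H$ be the subgraph of $G=(V,E)\in\mathcal G$ induced by $W\subseteq V$, and let $x\in\mathcal E(H)\cap\mathrm{MET}(H)$. Pad the two completions of $x$ with an identity block on $V\setminus W$ and zeros elsewhere. This preserves positive semidefiniteness. It also preserves (2.2): if a triple of distinct nodes contains a new node, call that node $h$, and the left-hand side is zero. So $x$, extended by zeros, lies in $\mathcal E(G)\cap\mathrm{MET}(G)$ and has a completion in $T_V$. Restricting this completion to $W$ shows that $H\in\mathcal G$.

Now let $G$ be a clique $k$-sum of $G_1,G_2\in\mathcal G$ with $k\le1$, and let $x\in\mathcal E(G)\cap\mathrm{MET}(G)$. For $r=1,2$, the restriction of $x$ to $E_r$ lies in $\mathcal E(G_r)\cap\mathrm{MET}(G_r)$, so it has a completion in $T_{V_r}$. The common extension given by Lemma 3.2 is a completion of $x$ in $T_{V_1\cup V_2}$. $\square$

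## 4 Sums along larger cliques

### 4.1 Two common nodes

The estimate (3.4) only needs $Pv_h$ to be a combination of the common vectors whose coefficients have absolute sum at most 1. For two common vectors, this follows from the triangle inequalities themselves.

**Theorem 4.1.** *Every clique 2-sum of two graphs in $\mathcal G$ belongs to $\mathcal G$.*

**Proof.** Let $S=\{s,t\}$ be the common clique. As in the proof of Theorem 3.1, we must find a common extension of two completions $A\in T_{V_1}$ and $B\in T_{V_2}$. They agree on $S$, because $st$ is an edge of both graphs. Construct $X$ as in Lemma 3.2. By symmetry, it again suffices to check (2.2) for $i,j\in V_1$ and $h\in V_2$.

The vectors $p_\pm:=\frac12(v_s\pm v_t)$ are orthogonal and span $L$. The inequalities (2.2) for $B$ and the triple $s,t,h$ say that $|\langle p_\pm,v_h\rangle|\le\|p_\pm\|^2$. Hence $Pv_h=\alpha p_++\beta p_-$ with $|\alpha|,|\beta|\le1$, where a zero vector is given the coefficient 0. In other words,

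$$Pv_h=\lambda v_s+\mu v_t,\qquad |\lambda|+|\mu|=\tfrac12|\alpha+\beta|+\tfrac12|\alpha-\beta|=\max(|\alpha|,|\beta|)\le1 .$$

By (3.3),

$$|X_{ih}\pm X_{jh}|\le|\lambda|\,|A_{is}\pm A_{js}|+|\mu|\,|A_{it}\pm A_{jt}|\le1\pm X_{ij}.\qquad\square$$

### 4.2 Three or more common nodes

Let $H_1$ be the complete graph on $V=\{1,\dots,6\}$ without the edge $56$. Let $H_2$ be $H_1$ without the edge $46$.

**Proposition 4.2.** *Neither $H_1$ nor $H_2$ belongs to $\mathcal G$.*

**Proof.** Let $v_1,\dots,v_5$ be unit vectors with pairwise inner products $-\frac14$, that is, the vertices of a regular simplex centred at the origin. Put $v_6:=\frac23(v_1+v_2+v_3)+w$, where $w$ is orthogonal to $v_1,\dots,v_5$ and $\|w\|^2=\frac13$. Then $v_6$ is a unit vector, and the Gram matrix $X\in\mathcal E_V$ has

$$(X_{16},\dots,X_{56})=\left(\tfrac13,\tfrac13,\tfrac13,-\tfrac12,-\tfrac12\right).$$

Let $H$ be $H_1$ or $H_2$, and let $x\in\mathcal E(H)$ be the projection of $X$.

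Replacing $X_{56}$ and $X_{65}$ by 0 gives a completion of $x$ in $\mathrm{MET}_V$. Indeed, any triple of distinct nodes contains two nodes $i,j\le5$, for which the right-hand sides in (2.2) are $\frac34$ and $\frac54$. The left-hand sides are at most $\frac23$ and $\frac56$, respectively.

On the other hand, let $Y$ be any completion of $x$ in $\mathcal E_V$. Its first five Gram vectors add up to zero, since their sum has squared norm $5-20\cdot\frac14=0$. Taking the inner product with the sixth vector gives $Y_{46}+Y_{56}=-1$. As $1+Y_{45}=\frac34$, this violates (2.2). So $x$ has no completion in $T_V$. $\square$

**Corollary 4.3.** *The class $\mathcal G$ is closed under clique $k$-sums if and only if $k\le2$.*

**Proof.** Theorems 3.1 and 4.1 cover $k\le2$. Complete graphs belong to $\mathcal G$, since for them the completion with unit diagonal is unique. For $k\ge3$, the clique $k$-sum of $K_{k+2}$ and $K_{k+1}$ contains $H_2$ as an induced subgraph. By Theorem 3.1 and Proposition 4.2, it is not in $\mathcal G$. $\square$

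**Remark 4.4.** Since $H_1=K_6\setminus e$, the inclusion (2.3) is strict for $K_n\setminus e$ whenever $n\ge6$. Proposition 5.3 of [LPR97] gives this for $n\ge7$. $\square$

## 5 Connection with the stable set problem

The link between the elliptope and the theta body [LPR97, Section 4] can also be read off from Gram vectors. The change of variables below is well known (see, e.g., [H00]), and we claim no novelty for it.

Let $G=(V,E)$ with $V=\{1,\dots,n\}$, and let $G^\nabla$ be $G$ together with a new node 0 joined to all of $V$. The body $\mathrm{TH}(G)$ consists of the $d\in\mathbb R^V$ for which some positive semidefinite matrix $Z$, indexed by $V\cup\{0\}$, satisfies

$$Z_{00}=1,\qquad Z_{0i}=Z_{ii}=d_i\quad(i\in V) \tag{5.1}$$

and $Z_{ij}=0$ for all $ij\in E$.

**Proposition 5.2** ([LPR97]). *A vector $d$ belongs to $\mathrm{TH}(G)$ if and only if the vector with entries $x_{0i}=1-2d_i$ $(i\in V)$ and $x_{ij}=1-2d_i-2d_j$ $(ij\in E)$ belongs to $\mathcal E(G^\nabla)$.*

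**Proof.** The invertible substitution $v_0=u_0$, $v_i=u_0-2u_i$ induces a bijection between the Gram matrices $Z$ of families $(u_i)$ and the Gram matrices $X$ of families $(v_i)$. We have $X_{00}=Z_{00}$ and $X_{ii}=Z_{00}-4Z_{0i}+4Z_{ii}$. So $X$ has unit diagonal exactly when $Z$ satisfies (5.1) for some $d$. In that case $X_{0i}=1-2d_i$ and $X_{ij}=1-2d_i-2d_j+4Z_{ij}$, which gives the claim. $\square$
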